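# Maximum Parsimony Builds (Almost) All of a Densely Sampled Tree of Bounded Height

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Maximum parsimony can be inconsistent on four taxa, yet in simulations it is accurate on short sequences when many taxa are sampled. We prove a theorem that accounts for this. Let sites evolve independently, at rates bounded above and below, on a tree of bounded diameter whose typical edge length $\mu$ tends to zero. Consider an edge of length of order $\mu$, at any depth, around which the average edge length is $O(\mu)$ and much shorter edges are sparse. Assume that no edge is longer than $\sqrt\mu$, or else that the diameter is below a small constant. Given at least $C/\mu$ sites, with probability tending to one, either the edge carries no substitution or it belongs to every most parsimonious tree. No minimum length is imposed on the other edges. For Yule trees of any fixed height with $n$ leaves, parsimony recovers all but $o(n)$ splits from $\omega(\log n)$ sites. If the height is below a small constant, it also recovers almost all quartets, which in the Neyman model no method can do from $O(\log n)$ sites.

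## 1. INTRODUCTION

Maximum parsimony selects the tree that explains a set of aligned sequences with the fewest substitutions. Felsenstein [5] showed that it can converge to the wrong tree. Hendy and Penny [10] suggested that adding taxa to break up long edges might be a remedy, although Kim [13] found that adding taxa can also do harm. Then Hillis [12] simulated sequences on a tree of 228 species and found that parsimony recovered nearly all of it from a few thousand sites.

Erdős, Steel, Székely, and Warnow [4] offered their polylogarithmic bounds on sequence length as a possible explanation of this experiment. Their theorem concerns a different method, however. It also asks for the entire tree, and so needs a lower bound on every edge length. Such a bound is likewise needed in the later $O(\log n)$ results of Mossel [14] and Daskalakis, Mossel, and Roch [2], and in the analysis of maximum likelihood by Roch and Sly [16]. For parsimony on general trees, the published guarantees we know of [18, 19] assume that a site seldom changes more than once in the whole tree.

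Random speciation violates both assumptions. In a Yule tree of fixed height with $n$ leaves, each site changes on the order of $n/\log n$ times, and the shortest edges have length $n^{-1+o(1)}$. On short sequences every method makes many mistakes. The question is whether the mistakes of a global optimizer stay where they are forced or spread through the tree.

We show that they stay local when the tree is densely sampled. Suppose the diameter is bounded, the typical edge length $\mu$ is small, and either no edge exceeds $\sqrt\mu$ or the diameter is below a small constant. Take any edge that satisfies a mild averaged condition on the lengths around it (Definition 1). Our main result, Theorem 3, says that with $C/\mu$ or more sites, this edge is unlikely to carry a substitution and yet be missed by parsimony. The edge may be the deepest in the tree, it may carry a single substitution, and the number of taxa does not enter the bound. We deduce that sufficiently dense sampling removes long branch attraction from any fixed tree, and we obtain the results on Yule trees stated in the abstract.

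Section 2 contains definitions and Section 3 a lower bound. In Section 4 we show that one missing edge forces a subtree on which parsimony is wrong about a fixed proportion of the edges. In Section 5 we show that, on every large subtree around the edge, a nearly shortest tree is nearly correct. Section 6 combines the two statements, applies the result to random trees, and compares it with earlier bounds.

## 2. DEFINITIONS

**Notation.** Logarithms are natural. The letter $C$ denotes an absolute constant, which may change from line to line. "With high probability" means with probability tending to 1.

**(I) Trees.** The model tree $T$ is unrooted and binary, and its $n$ leaves are the *taxa*. Each edge $f$ has a length $t(f)>0$, and $t(W)$ is the total length of an edge set $W$. The *diameter* is the greatest length of a path. *Distance* in a tree always counts edges. An edge of $T$ is *missing* from a tree $T'$ if its split of the taxa is not a split of $T'$.

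A *binary subtree* is a connected edge set in which all degrees are 1 or 3. Its leaves need not be taxa. For a connected edge set $W$, let $W^{(j)}$ consist of the edges with both ends within distance $j$ of $W$. Then
$$|W^{(j)}|\le 2^{j+2}|W|. \tag{1}$$
At most $C^m$ connected sets of $m$ edges, or of $m$ vertices, contain a given edge or vertex.

**(II) Substitution models.** There are $k$ sites over a finite alphabet. Starting from an arbitrary sequence at a root, the sites evolve independently by continuous time Markov chains. The rate matrix may depend on the site and on the edge. We assume only that the total rate of leaving any state lies in $[1/\kappa,1]$, for a fixed $\kappa\ge1$. The *Neyman model* has two states and rate 1.

It is convenient to root the process at an end $\rho$ of the edge under study, and we assume that the description above is valid for that rooting. Statements about several edges assume it for each of them. It is valid for every rooting when each site is stationary and reversible. Thus, after scaling time, we cover the Neyman, Jukes–Cantor, and general time reversible models, with rate multipliers for sites and edges that are bounded above and below.

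We write $x_v$ for the sequence at a point $v$ of $T$, and $H$ for Hamming distance, abbreviating $H(x_u,x_v)$ to $H(u,v)$. The number of substitutions on $W$, over all sites, is $s(W)$.

We realize the process as follows. Each site has an independent Poisson process of *rings* of rate 1 on $T$. A ring has a uniform mark in $[0,1]$, and causes a substitution if the mark is at most the current leaving rate. A second independent mark selects the new state. Hence $s(W)$ lies between two Poisson variables of means $kt(W)/\kappa$ and $kt(W)$.

**(III) Parsimony.** A *network* is a connected graph with a sequence at each vertex. Its *cost* is the sum of the Hamming distances across its edges. A *most parsimonious tree* is a binary tree on the taxa which, with the best choice of internal sequences, has least cost. No network containing the taxa costs less, because a spanning tree can be pruned and made binary without raising its cost. This is the Steiner tree formulation of parsimony [7].

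Let $W$ be a binary subtree with leaf set $X$. A *competitor* for $W$ is a network $K$ that is a binary tree with leaf set $X$ and has $x_v$ at each $v\in X$. It has *slack* $\delta$ if its cost exceeds that of any network containing these labeled vertices by at most $\delta$. Let $B(K)$ be the set of edges of $W$ whose splits of $X$ are not splits of $K$. Since $W$ with its true sequences is a network,
$$\operatorname{cost}(K)\le s(W)+\delta. \tag{2}$$

**(IV) Regular edges.** We control edge lengths through their sums over connected sets, as in the study of greedy lattice animals [1].

**Definition 1.** Let $A,M\ge1$. An internal edge $e$ is *$(A,M)$-regular at scale $\mu$* if $t(e)\ge\mu/M$ and every connected edge set $W\ni e$ satisfies:

1. $t(W)\le\mu(A|W|+M)$;
2. $W$ contains at most $10^{-6}|W|+M$ internal edges of $T$ shorter than $\mu/A$.

Throughout, $\lambda=k\mu$.

**(V) Yule trees.** Start with two lineages, let each lineage split at rate $\beta$, and stop at time $h$, the *height*. Label the leaves at random and merge the two initial edges into one *central edge*. We fix $h$, let $\beta\to\infty$, and put $\mu=1/\beta$.

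We use three standard facts. The expected number of lineages born is at most $4e^{\beta h}$. The variable $ne^{-\beta h}$ converges in distribution to a positive limit, so $\log n\sim\beta h$ in probability. Finally, consider the first moment at which there are $j$ lineages. The proportions $\pi_1,\dots,\pi_j$ of taxa descending from them converge to the uniform distribution on the simplex.

## 3. A LOWER BOUND

If no substitution occurs on an edge, the same substitutions would produce the same data on either of the other two resolutions of that edge. This familiar observation sets the benchmark for our upper bounds.

**Theorem 1.** *Let $k\le\Lambda\beta$ sites evolve under the Neyman model on a Yule tree of fixed height. There is $c=c(\Lambda)>0$ such that, for large $\beta$, any method gets at least a fraction $c$ of the quartets wrong with probability at least $c$.*

*Proof.* With probability $(\beta/(\beta+k))^2-o(1)$, a fourth lineage appears before time $h/2$ and before any substitution. On this event the four clades start at the same time from the same sequence. Given the clades and the data, their three pairings are therefore equally likely.

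Consider the quartets with one taxon in each clade. The output agrees with at most one pairing on more than half of these quartets. So it gets at least half of them wrong with conditional probability at least $2/3$. Their proportion among all quartets converges in distribution to $24\pi_1\pi_2\pi_3\pi_4>0$. ∎

## 4. LOCALIZING THE ERRORS OF PARSIMONY

A connected set $U$ of internal vertices is touched by $2|U|+1$ edges, of which $|U|+2$ leave it. Call $U$ *crowded* at a site if at least $1+|U|/4$ of the touching edges carry a ring of that site. In particular, at least two must do so.

For each site, take the largest total size of a family of crowded sets, each containing a vertex of $W$, such that no edge touches two of them. Let $D(W)$ be the sum of these quantities over the sites.

The next lemma is deterministic. Its second half is a Peierls argument. A related condition for correct ancestral states on a known tree appears in [11]. Here the tree is unknown and may be wrong in many places.

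**Lemma 1.** *Suppose that an internal edge $e$ is missing from a most parsimonious tree $T'$. Then there are a binary subtree $W$, with $e$ as an internal edge, and a competitor $K$ for $W$ with slack $2D(W)$, such that*
$$e\in B(K),\qquad |B(K)|\ge4\cdot10^{-6}|W|.$$

*Proof.* Let $B$ be the set of edges missing from $T'$. Among connected edge sets containing $e$, choose $W_0$ to maximize $|B\cap W_0|-|W_0|/200$. Comparison with $\{e\}$ gives $|B\cap W_0|\ge|W_0|/200$. Maximality also gives
$$|B\cap F|\le|F|/200\quad\text{if }F\cap W_0=\emptyset\text{ and }W_0\cup F\text{ is connected}. \tag{3}$$
Put $W=W_0^{(8)}$, and let $X$ be its leaf set. Then $W$ is a binary subtree, and each member of $X$ is a taxon or is at distance 8 from $W_0$. By (1), $|B\cap W|\ge|W|/204800\ge4\cdot10^{-6}|W|$.

Call a vertex *common* if none of its edges is in $B$. It corresponds to the vertex of $T'$ with the same incident splits, and this correspondence preserves adjacency between common vertices. Taxa are common. Applying (3) to paths of at most nine edges shows that the other members of $X$ are common too.

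Thus $T'$ consists of a binary tree $K$ with leaf set $X$, together with a subtree at each $v\in X$ that contains the same taxa as in $T$. In particular $B(K)=B\cap W$. Let $y$ be an optimal assignment of sequences to $T'$.

**Claim.** $\sum_{v\in X}H(x_v,y_v)\le D(W)$.

Fix a site at which $x_v$ and $y_v$ differ for some $v\in X$. Among the common vertices outside $W_0$ at which $x$ and $y$ differ, let $U$ be the component containing $v$. It contains no taxon. Call an edge leaving $U$ a *port* if it leads to $W_0$ or to a vertex that is not common.

At most one port leads to $W_0$, and if one does, then $|U|\ge8$. Suppose there are $j$ other ports. Their outer ends meet $j$ distinct edges of $B\setminus W_0$. Apply (3) to these edges, the edges touching $U$, and the path from $v$ to $W_0$. We get $200j\le j+2|U|+9$, and hence $j\le|U|/8$. The total number $p$ of ports is therefore at most $|U|/4$.

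Suppose $i$ of the edges touching $U$ carry a ring at this site. Reset $y$ to $x$ on $U$ at this site. Only those $i$ edges and the ports can gain a change, and every other edge leaving $U$ loses one. By optimality,
$$(i+p)-(|U|+2-i-p)\ge0.$$
So $i\ge1+|U|/4$, and $U$ is crowded. No edge touches two different components. Summing over sites proves the claim.

Now let $N$ be any network containing $X$ with the sequences $x_v$. Replace $K$ in $T'$ by $N$, joining each $x_v$ to $y_v$ by a new edge. The result is a network containing the taxa. Hence $K$, labeled by $y$, costs at most $\operatorname{cost}(N)+D(W)$. Changing its leaf sequences to $x_v$ adds at most $D(W)$ more. ∎

## 5. NEARLY SHORTEST TREES ARE NEARLY CORRECT

In this section $T$ has diameter at most $\Delta$ and is rooted at an end $\rho$ of an $(A,M)$-regular edge $e$. We fix
$$0<\tau\le1/(100\kappa),\qquad m_0\ge10^6M.$$
Constants in $O(\cdot)$ depend only on $\kappa,A,\Delta,\tau$. We assume that $\lambda$ is large in terms of these four parameters, and that $\mu$ is small in terms of these and $M$.

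A connected set $W\ni e$ with $m\ge m_0$ edges is called *large*. For such a set,
$$t(W)\le2A\mu m, \tag{4}$$
and $W$ contains at most $2\cdot10^{-6}m$ internal edges of $T$ shorter than $\mu/A$.

### 5.1. Random Tours

We bound cost from below by averaging over cyclic orders, an idea of Pauplin [15] and Semple and Steel [17]. At each internal vertex of a binary tree, independently choose one of the two cyclic orders of its edges. Walking around the resulting plane tree gives a cyclic order of the leaves, called a *tour*. A *step* is a pair of consecutive leaves. Every edge lies on the paths of exactly two steps.

**Lemma 2.** *Take a random tour of a binary tree $K$ with $m\ge5$ edges.*

*(i) A bipartition of the leaves that is not a split of $K$ is crossed by at least four steps with probability at least $1/2$.*

*(ii) The steps whose paths have more than $\ell$ edges use at most $Cm2^{-\ell/4}$ edges in expectation.*

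*Proof.* (i) The subtrees spanned by the two parts share an edge. So $K$ has a quartet $ab|a'b'$ with $a,a'$ in one part and $b,b'$ in the other. With probability $1/2$ these four leaves alternate between the parts along the tour.

(ii) Two leaves at distance $j$ are consecutive with probability $2^{2-j}$. Root $K$ at a leaf. Seen from a suitable end, a path of $j$ edges first climbs and then descends at most $j/2$ edges. So there are at most $m2^{j/2+1}$ pairs of leaves at distance $j$. Now sum $8mj2^{-j/2}$ over $j>\ell$. ∎

### 5.2. Substitutions Seldom Cancel

The sequences are too short for all Hamming distances to be close to their means. Instead we prove estimates that hold in total over each large set. The first says that the true sequences do not accumulate anywhere in sequence space.

**Lemma 3.** *With probability at least $1-e^{-1/\mu}$, every sequence $z$ satisfies*
$$\sum_{a\in V(T)}e^{-\tau H(z,x_a)}\le\mu^{-2}. \tag{5}$$

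*Proof.* Let a site evolve from any state for time $t\le\Delta$. It ends outside any prescribed state with probability at least $c_1t$, where $c_1=e^{-\Delta}/(\kappa+\Delta)$. Indeed, if it starts in that state, exactly one ring, causing a substitution, suffices. Otherwise it suffices that there is no ring.

By regularity and the bound on the diameter, every path from $\rho$ has $O(1/\mu)$ edges.

Fix a vertex $u$ and a vertex set $Z$, listed in a fixed order. Let $W$ be the smallest subtree containing $e$, $u$, and $Z$, and put $m=|W|$. Let $P$ consist of $e$ and the path from $\rho$ to $u$. Reveal the process on $P$, and then on the paths from $\rho$ to the members of $Z$ in turn. If the new part of the path to $a$ has length $t$, then $H(u,a)$ conditionally dominates a binomial variable with parameters $k$ and $c_1t$. Therefore
$$\mathbb E\exp\Big(-\sum_{a\in Z}H(u,a)\Big)\le\exp\big(-c_1k\,t(W\setminus P)/2\big).$$
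At most $C^m$ pairs $(u,Z)$ give a subtree with $m$ edges. By Markov's inequality, with probability at least $1-e^{-1/\mu}$ all pairs satisfy
$$\sum_{a\in Z}H(u,a)\ge c_1k\,t(W\setminus P)/2-Cm-1/\mu.$$

At most $|Z|$ edges of $W\setminus P$ are leaf edges of $T$. Regularity thus gives
$$t(W\setminus P)\ge(\mu/A)\big(m/2-|Z|-O(1/\mu)\big).$$
Since $\lambda$ is large, there is an integer $b=O(1)$ with the following property. Whenever $r\ge1$ and $H(u,a)\le2r\lambda$ for all $a\in Z$,
$$m\le b\,(r|Z|+1/\mu). \tag{6}$$

For an integer $r\ge1$, let $V_r$ be the set of vertices $a$ with $H(z,x_a)\le r\lambda$. If it is nonempty, choose $u\in V_r$ and a maximal set $Z\subseteq V_r$ with pairwise distances in $T$ at least $4br$. If $|Z|\ge2$, then $m\ge2br|Z|$, and (6) gives $|Z|\le1/\mu$. By maximality of $Z$, in all cases $|V_r|\le3\cdot2^{4br}/\mu$.

The sum in (5) is thus at most
$$\frac3\mu\sum_{r\ge1}2^{4br}e^{-\tau\lambda(r-1)}=O(1/\mu),$$
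which is at most $\mu^{-2}$ for small $\mu$. ∎

A *run* $Q$ is a nonempty path directed away from $\rho$. Its *tip* $Q^\tau$ is its lowest part of length $\min\{t(Q),\tau\}$, which may begin inside an edge. A *system* in $W$ is a family of edge-disjoint runs in $W$. There are at most $3^{|W|}$ systems, since each edge is unused, starts a run, or continues one. Functions of runs are extended to families by summation.

Fix a depth-first traversal of $T$ from $\rho$, and also its mirror image, which visits children in the opposite order. A vertex *precedes* $Q$ in a traversal if it is visited before the top edge of $Q$ is first entered.

Suppose the tip of $Q$ goes from $u$ to $v$. Let $R_Q$ count the rings on the tip at those sites that ring there at least twice. Let $Y_{Q,a}$ count the sites at which $x_a$ and $x_u$ differ and which ring on the tip. Put
$$Y_Q=\max_a\big(Y_{Q,a}-4\tau H(a,u)\big)^+,$$
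where $a$ ranges over the vertices preceding $Q$ in the first traversal. Define $Y'_Q$ likewise for the mirror traversal, and set
$$\operatorname{loss}(Q)=2(R_Q+Y_Q+Y'_Q).$$

Checking separately the sites with no ring, one ring, and several rings on the tip, we find
$$H(a,v)\ge H(a,u)+s(Q^\tau)-2R_Q-2Y_{Q,a}.$$
Hence, if $a$ precedes $Q$ in either traversal,
$$H(a,v)\ge(1-8\tau)H(a,u)+s(Q^\tau)-\operatorname{loss}(Q). \tag{7}$$

**Lemma 4.** *With probability at least $1-e^{-1/\mu}-e^{-m_0}$, every system $\mathcal Q$ in every large set of $m$ edges satisfies*
$$\frac{k\,t(\mathcal Q)}{2\kappa}-Cm\le s(\mathcal Q)\le2k\,t(\mathcal Q)+Cm, \tag{8}$$
*the same bounds for its family of tips $\mathcal Q^\tau$, and*
$$\operatorname{loss}(\mathcal Q)\le24\tau k\,t(\mathcal Q^\tau)+O(m). \tag{9}$$

*Proof.* For each $m$ there are at most $C^m$ choices of set and system. By Markov's inequality and a union bound, it is enough to bound exponential moments for one choice, allowing an additional error $Cm$. For (8), use the two Poisson comparisons of Section 2.

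If $N$ is Poisson with mean $t\le1$, then $\mathbb E\exp(N\mathbf 1_{N\ge2})\le1+12t^2$. Rings on different tips are independent, so
$$\mathbb E\exp\Big(\sum_QR_Q\Big)\le\exp\big(12\tau k\,t(\mathcal Q^\tau)\big).$$

It remains to treat $Y_Q$, since $Y'_Q$ is symmetric. Put $Y_Q^*=Y_Q$ if $\sum_ae^{-\tau H(a,u)}\le\mu^{-2}$, where the sum is over the vertices preceding $Q$. Otherwise put $Y_Q^*=0$. On the event of Lemma 3 the two variables agree.

Let $t=t(Q^\tau)$ and $\sigma=\log(3\tau/t)>1$. Condition on all rings and marks outside the tip. This fixes $x_u$ and the sequences at all preceding vertices. Each $Y_{Q,a}$ is then binomial, with $H(a,u)$ trials and success probability at most $t$. Thus
$$\mathbb E\,e^{\sigma(Y_{Q,a}-4\tau H(a,u))}\le e^{(te^\sigma-4\sigma\tau)H(a,u)}\le e^{-\tau H(a,u)}.$$
Summing over $a$ gives $\mathbb Ee^{\sigma Y_Q^*}\le1+\mu^{-2}\le\mu^{-3}$. By Jensen's inequality, $\mathbb Ee^{Y_Q^*}\le\mu^{-3/\sigma}$.

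If $t\le\sqrt\mu$, then $\sigma\ge\frac13\log(1/\mu)$. If $t>\sqrt\mu$, then $\mu^{-3}\le e^{t/\mu}$. In both cases the conditional expectation satisfies
$$\mathbb Ee^{Y_Q^*}\le e^{9+t/\mu}. \tag{10}$$

Order the runs by the time at which the traversal first enters them. The variables $Y^*$ of the earlier runs do not depend on the rings or marks of the last run. We may therefore apply (10) repeatedly, starting from the last run. Together with (4), this gives $\mathbb E\exp(\sum_QY_Q^*)\le e^{(9+2A)m}$, and (9) follows. ∎

### 5.3. Rigidity

Let $G(W)$ be the total length of the edges of $W$ that are longer than $\sqrt\mu$.

**Theorem 2.** *Suppose the event of Lemma 4 holds. Let $W$ be a large binary subtree with $m$ edges, having $e$ as an internal edge. Every competitor $K$ for $W$ with slack $\delta$ satisfies*
$$k\,t(B(K))\le640\kappa\tau A\lambda m+4\kappa\delta+O(m)+\Gamma, \tag{11}$$
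*where $\Gamma=0$ if $\Delta\le\tau$, and otherwise*
$$\Gamma=O\big(\delta+kG(W)+\mu^{1/4}\lambda m\big).$$

*Proof.* Take a random tour of $K$. Expectations in this proof are over the tour only. For a step $\{a,b\}$, the path from $a$ to $b$ in $W$ consists of two runs, its *arms*, which descend from the last common ancestor to $a$ and to $b$.

Let $n_f$ be the number of arms containing $f\in W$. It is even and at least 2. Put $W_4=\{f:n_f\ge4\}$. By Lemma 2(i),
$$s(B(K))\le2\,\mathbb Es(W_4). \tag{12}$$

*Step 1: Sharing the edges among the arms.* Order the arms by the distance of their tops from $\rho$, nearest first. Give each edge $f$ to the first $\min\{n_f,4\}$ arms containing it.

Suppose an arm receives $f$. Any earlier arm that contains a lower edge of this arm also contains $f$. So the arm receives all its lower edges as well. Its share is therefore empty or is a run ending at its leaf.

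Let $\mathcal Q$ be the family of nonempty shares. Then
$$s(\mathcal Q)=2s(W)+2s(W_4),\qquad t(\mathcal Q)\le4t(W).$$
Moreover, $\mathcal Q$ is a union of four systems. To see this, color the shares greedily in order of the distance of their own tops from $\rho$. An earlier share having an edge in common with $Q$ contains the top edge of $Q$, so there are at most three of them. Thus (8) and (9) apply to every subfamily of $\mathcal Q$, with four times the error terms.

*Step 2: Short shares.* Call a share *short* if its length is at most $\tau$, and *long* otherwise. Suppose a step $\{a,b\}$ has short shares $Q_a,Q_b$, and let $u$ be the top of $Q_b$. In one traversal $a$ precedes $Q_b$, and in the other $u$ precedes $Q_a$. Two applications of (7) give
$$H(a,b)\ge(1-8\tau)\big(s(Q_a)+s(Q_b)\big)-\operatorname{loss}(Q_a)-\operatorname{loss}(Q_b).$$
If a share is long or empty, the inequality holds with its terms omitted.

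By the triangle inequality, the sum of $H(a,b)$ over the steps is at most $2\operatorname{cost}(K)$. Write $\mathcal L$ for the family of long shares. Then (2) gives
$$2s(W_4)\le2\delta+s(\mathcal L)+8\tau s(\mathcal Q)+\operatorname{loss}(\mathcal Q).$$
Using (4), (8), and (9), we obtain
$$2s(W_4)\le2\delta+s(\mathcal L)+320\tau A\lambda m+O(m). \tag{13}$$
Also $k\,t(B(K))\le2\kappa s(B(K))+O(m)$, by (8) applied to single edges. If $\Delta\le\tau$, then $\mathcal L$ is empty, and (12) and (13) prove the theorem.

*Step 3: Long shares.* Let $N=|\mathcal L|$. Then $N\le4t(W)/\tau=O(\mu m)$, and
$$s(\mathcal L)\le2k\Delta N+O(m). \tag{14}$$
Let $E$ be the set of edges of $K$ on the paths of the steps that have a long share. If $Q$ is a long share of $\{a,b\}$, then (7) gives $H(a,b)\ge s(Q^\tau)-\operatorname{loss}(Q)$. Each step has at most two shares, and each edge of $K$ lies on two steps. Therefore
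$$4\operatorname{cost}(E)\ge k\tau N\Big(\frac1{2\kappa}-24\tau\Big)-O(m)\ge\frac{k\tau N}{4\kappa}-O(m). \tag{15}$$

We bound $\operatorname{cost}(E)$ by replacing these edges. Put $\ell=\mu^{-1/8}$. By Lemma 2(ii), $\mathbb E|E|\le\ell\,\mathbb EN+\mu m$. By the same lemma, we can fix a tour of $W$ in which the steps with more than $\ell$ edges use at most $\mu m$ edges altogether.

Delete $E$ from $K$ and discard the components containing no leaf of $W$. At most $|E|$ steps of the fixed tour suffice to reconnect the remaining components. Let $F\subseteq W$ be the union of their paths, so that
$$|F|\le\ell|E|+\mu m,\qquad \mathbb E|F|=O(\mu^{3/4}m).$$
Adding a copy of $F$, with its true sequences, produces a network containing all the leaves of $W$. By the definition of slack and (8),
$$\operatorname{cost}(E)\le\delta+s(F)\le\delta+2k\big(G(W)+\sqrt\mu\,|F|\big)+Cm.$$
Combining this with (14) and (15) gives
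$$\mathbb Es(\mathcal L)=O\big(m+\delta+kG(W)+\mu^{1/4}\lambda m\big).$$
Now (11) follows from (12) and (13). ∎

## 6. PERFORMANCE OF MAXIMUM PARSIMONY ON DENSELY SAMPLED TREES

### 6.1. Recovery of a Single Edge

We still have to bound the slack in Lemma 1. Let $g$ be the greatest edge length in $T$.

**Lemma 5.** *There is an absolute constant $g_0>0$ with the following property. Suppose $g\le g_0$, and let $W$ be a connected edge set containing an $(A,M)$-regular edge. Put $L=\mu(A|W|+M)$. Then*
$$\mathbb ED(W)\le\log\mathbb Ee^{D(W)}\le CkL\min\{g,L\}.$$

*Proof.* The first inequality is Jensen's. Sets with disjoint collections of touching edges are crowded independently. Summing over families, and using the independence of the sites, we get $\mathbb Ee^{D(W)}\le e^{k\Phi}$, where
$$\Phi=\sum_{U\text{ meeting }W}e^{|U|}\,\mathbb P[U\text{ is crowded at a given site}].$$
Let $|U|=j$, and let $f$ be the longest edge touching $U$. Then $f\in W^{(j)}$, and $U$ is crowded with probability at most $2^{2j+1}t(f)^2g^{(j/4-2)^+}$. Each edge touches at most $C^j$ connected sets of size $j$. By (1) and regularity, $t(W^{(j)})\le2^{j+2}L$. Hence
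$$\Phi\le\sum_{j\ge1}C^jg^{(j/4-2)^+}\sum_{f\in W^{(j)}}t(f)^2\le L\min\{g,L\}\sum_{j\ge1}C^j4^{j+2}g^{(j/4-2)^+}.$$
The last series is bounded once $g_0$ is small enough. ∎

We can now prove the main result.

**Theorem 3.** *There are constants $\tau_0=\tau_0(\kappa,A)>0$ and $\lambda_0=\lambda_0(\kappa,A,\Delta)$ such that, for every $M\ge1$ and $\epsilon>0$, the following holds whenever $\mu\le\mu_0(\kappa,A,\Delta,M,\epsilon)$.*

*Let $T$ have diameter at most $\Delta$, and let $e$ be $(A,M)$-regular at scale $\mu$. Suppose that either*

*(a) no edge of $T$ is longer than $\sqrt\mu$, or*

*(b) $\Delta\le\tau_0$.*

*If $k\ge\lambda_0/\mu$ sites evolve as in Section 2, then*
$$\mathbb P\big[\,s(e)\ge1\text{ and }e\text{ is missing from some most parsimonious tree}\,\big]\le\epsilon.$$
*In particular, $e$ belongs to every most parsimonious tree with probability at least $1-\exp(-k\,t(e)/\kappa)-\epsilon$.*

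*Proof.* Take $\tau=\tau_0=c/(\kappa A^2)$, where $c$ is a small absolute constant. In both cases $g\le\tau\le g_0$ for small $\mu$. Choose $m_0\ge10^6M$ with $e^{-m_0}\le\epsilon/8$.

By Lemma 5 and a union bound, with probability at least $1-e^{-m_0}$ every large set $W$ of $m$ edges satisfies
$$D(W)\le CAg\lambda m+Cm. \tag{16}$$
For small $\mu$, this event and that of Lemma 4 hold together with probability at least $1-\epsilon/2$. Assume that they hold and that $e$ is missing from a most parsimonious tree. Take $W$ and $K$ from Lemma 1, and put $m=|W|$.

*Case 1: $m\ge m_0$.* All edges of $B(K)$ are internal, so at least $2\cdot10^{-6}m$ of them have length at least $\mu/A$. Thus
$$k\,t(B(K))\ge2\cdot10^{-6}\lambda m/A.$$
Apply Theorem 2 with $\delta=2D(W)$. Under (b) we have $\Gamma=0$. Under (a) we have $G(W)=0$, and (16) gives $\Gamma=O(m+\mu^{1/4}\lambda m)$. Dividing (11) by $\lambda m$, we find
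$$\frac{2\cdot10^{-6}}A\le C\kappa\tau A+O\big(\lambda^{-1}+\mu^{1/4}\big).$$
We choose $c$ so that $C\kappa\tau A\le10^{-6}/A$. The inequality is then false for $\lambda\ge\lambda_0$ and small $\mu$. So this case does not occur.

*Case 2: $m<m_0$.* Now $W$ is contained in the fixed set $W_*=\{e\}^{(m_0)}$. Let $R$ count the rings on $W_*$ at those sites that ring there at least twice.

A site with exactly one substitution in $W$ contributes at least 1 to the cost of $K$. If that substitution is on $e$, the site contributes at least 2, because $e\in B(K)$. Hence
$$\operatorname{cost}(K)\ge\big(s(W)-R\big)+\big(s(e)-R\big).$$
By (2), it follows that
$$s(e)\le2R+2D(W_*). \tag{17}$$

By regularity and Lemma 5, the right side has expectation at most $C'k\mu^2=C'\lambda\mu$, where $C'$ depends only on $A,M,m_0$. It is therefore less than $\lambda\sqrt\mu$, except with probability $C'\sqrt\mu$.

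It remains to bound $\mathbb P[1\le s(e)<\lambda\sqrt\mu]$. This is zero if $\lambda\le\mu^{-1/2}$. For $\lambda>\mu^{-1/2}$ it tends to zero uniformly as $\mu\to0$, because $s(e)$ dominates a Poisson variable of mean $\lambda/(\kappa M)$. So for small $\mu$, the probability that $s(e)\ge1$ and (17) holds is at most $\epsilon/2$. ∎

The first consequence applies to any fixed tree, including one in the Felsenstein zone.

**Corollary 1.** *Fix a binary tree $T_0$ with positive edge lengths, and fix $\kappa,A,\Delta$. Add taxa to $T_0$ to form a tree $T$ of diameter at most $\Delta$, in which all edges have length at most $A\mu$ and all internal edges have length at least $\mu/A$. If $\mu\to0$ and $k\ge\lambda_0/\mu$, then with high probability every most parsimonious tree induces $T_0$ on the original taxa.*

*Proof.* Every internal edge of $T$ is $(A,A)$-regular, and (a) holds for small $\mu$. Each internal edge of $T_0$ is subdivided into a number of edges that tends to infinity. Fix $j$ of them. With probability at least $1-\exp(-j\lambda_0/(\kappa A))-o(1)$, one of these carries a substitution and belongs to every most parsimonious tree. Since $j$ is arbitrary and $T_0$ is fixed, the result follows. ∎

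### 6.2. Yule Trees

Give all potential lineages independent exponential lifetimes of mean $\mu$. The Yule tree is then a subtree of the infinite 3-regular tree. Its internal edges have their full lengths and its leaf edges are shortened. A *fixed edge* means an edge of the infinite tree that does not vary with $\beta$. It is an internal edge of $T$ with high probability.

**Lemma 6.** *There is an absolute constant $A$ such that, for every $M\ge1$:*

*(i) a fixed edge is internal but not $(A,M)$-regular with probability at most $C/M$;*

*(ii) the expected number of internal edges that are not $(A,M)$-regular is at most $Ce^{\beta h}/M$.*

*Proof.* Consider a connected set of $m$ edges with their full lengths. By Chernoff's bound and a union bound, it violates condition 1 or 2 of Definition 1 with probability at most
$$q_m=2^{m+1}e^{-(Am+M)/2}+2^mA^{-10^{-6}m-M}.$$
Choose $A$ so that $\sum_mmC^mq_m\le e^{-M/2}$, where $C^m$ bounds the number of connected sets. An edge has full length below $\mu/M$ with probability at most $1/M$. This proves (i).

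For (ii), count each violating set with weight $m$. A set not containing the central edge has a vertex nearest to that edge. Whether this vertex appears before time $h$ is independent of the lengths in the set. Likewise, the lifetime of a lineage is independent of its time of birth. Now sum over vertices and lineages, using the bound $4e^{\beta h}$ on the expected number born. ∎

**Theorem 4.** *Fix $\kappa$ and $h>0$. Let $k$ sites evolve as in Section 2 on a Yule tree of height $h$, and let $\beta\to\infty$, so that $\log n\sim\beta h$. There are positive constants $h_0,\lambda_1$, depending only on $\kappa$, for which the following statements hold with high probability.*

*(i) For any $h$, if $k/\beta\to\infty$, then each most parsimonious tree misses only $o(n)$ edges of $T$.*

*(ii) If $h\le h_0$ and $k\ge\lambda_1\beta$, then all but $o(n)$ of the edges that carry a substitution belong to every most parsimonious tree. So do all such edges within any fixed distance of the central edge.*

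*(iii) If $h\le h_0$ and $k/\beta\to\infty$, then each most parsimonious tree agrees with $T$ on all but a fraction $o(1)$ of the quartets.*

*Proof.* (i) Let $e$ be the central edge and let $\Delta=2h$. By choosing $M$ and $m_0$ large, we can make the probability that $e$ is regular and that the event of Lemma 4 holds as close to 1 as we wish.

The expected total length of the noncentral edges longer than $\sqrt\mu$ is at most $4e^{\beta h}\mu(1+\sqrt\beta)e^{-\sqrt\beta}$. The central edge is shorter than $\sqrt\mu$ with high probability. So $G(T)=o(\mu n)$ in probability.

A most parsimonious tree is a competitor for $W=T$ with slack 0. By Theorem 2, its set $B$ of missing edges satisfies
$$t(B)\le\big(640\kappa\tau A+o(1)\big)\mu(2n-3).$$
For any $\theta>0$, at most $t(B)/(\theta\mu)$ members of $B$ have length at least $\theta\mu$. The expected number of shorter internal edges is at most $4\theta e^{\beta h}$. Choosing first $\theta$ and then $\tau$ small proves (i).

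(ii) Take $A$ from Lemma 6, and put $h_0=\tau_0/2$ and $\lambda_1=\lambda_0(\kappa,A,\tau_0)$. Condition on $T$ and apply Theorem 3(b) to each regular edge. For large $\beta$, the expected number of edges that carry a substitution and are missing from some most parsimonious tree is at most $C(\epsilon+1/M)e^{\beta h}$. For a fixed edge, the probability of this is at most $\epsilon+C/M$. Since $\epsilon$ and $M$ are arbitrary, (ii) follows.

(iii) Fix $j$, and consider the top of the tree up to the first moment at which there are $j$ lineages. Its internal edges lie within distance $j$ of the central edge. Since $k/\beta\to\infty$, with high probability they all carry substitutions, and by (ii) they are all recovered.

Every quartet drawn from four different clades is then correct. The other quartets form a fraction at most $6\sum_i\pi_i^2$, whose expectation tends to $12/(j+1)$. Now let $j\to\infty$. ∎

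By Theorem 1, the condition $k/\beta\to\infty$ in (iii) cannot be weakened in the Neyman model, for parsimony or for any other method.

### 6.3. Comparison with Other Methods

Gronau, Moran, and Snir [9] and Daskalakis, Mossel, and Roch [3] designed distance methods that tolerate arbitrarily short edges by contracting them. At bounded diameter, their guarantees apply to edges longer than a constant times $\sqrt{(\log n)/k}$. Table 1 sets these bounds beside ours.

**TABLE 1.** Sequence length known to suffice for an edge of length of order $\mu$ at bounded diameter

| Method | Assumption on other edges | Sites | Sites when $\mu\asymp1/\log n$ |
|---|---|---|---|
| Dyadic closure [4] | all of order $\mu$ | $O(\mu^{-2}\log n)$ | $O(\log^3n)$ |
| Contraction methods [3, 9] | none | $O(\mu^{-2}\log n)$ | $O(\log^3n)$ |
| Maximum parsimony | those of Theorem 3 | $\omega(\mu^{-1})$ | $\omega(\log n)$ |

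The first two rows concern polynomial time methods and cover all sufficiently long edges at once. Our bound concerns one edge at a time, and an optimization problem that is NP-hard in general [7].

The linear dependence on $1/\mu$ comes from dense sampling. With four taxa and leaf edges of fixed length, every method needs on the order of $\mu^{-2}$ sites [6]. Gascuel and Steel [8] showed that many taxa can determine ancestral states on trees of bounded height. Lemma 1 shows how parsimony exploits such information without being given the tree.

## 7. SUMMARY

On a densely sampled tree of bounded diameter, under either hypothesis of Theorem 3, parsimony is unlikely to miss a regular edge unless that edge carries no substitution. This holds even when every site changes very many times and exact recovery of the tree is impossible. On Yule trees of small fixed height, parsimony recovers almost all quartets from the shortest sequences for which this can be done.

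Our constants are far too poor to predict the outcome of a particular simulation, and $h_0$ in particular is very small. For taller Yule trees we have shown that almost all splits are recovered, but not that the deepest ones are. Such trees contain a few edges whose length is comparable to the height, and we expect these to attract one another once the height is large. Whether there is a critical height remains open, as does the corresponding local theorem for maximum likelihood.

## REFERENCES

[1] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, Greedy lattice animals I: Upper bounds, Ann. Appl. Probab. 3 (1993), 1151–1169.

[2] C. Daskalakis, E. Mossel, and S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture, Probab. Theory Related Fields 149 (2011), 149–189.

[3] C. Daskalakis, E. Mossel, and S. Roch, Phylogenies without branch bounds: Contracting the short, pruning the deep, SIAM J. Discrete Math. 25 (2011), 872–893.

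[4] P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, A few logs suffice to build (almost) all trees (I), Random Struct. Alg. 14 (1999), 153–184.

[5] J. Felsenstein, Cases in which parsimony or compatibility methods will be positively misleading, Syst. Zool. 27 (1978), 401–410.

[6] M. Fischer and M. Steel, Sequence length bounds for resolving a deep phylogenetic divergence, J. Theor. Biol. 256 (2009), 247–252.

[7] L. R. Foulds and R. L. Graham, The Steiner problem in phylogeny is NP-complete, Adv. Appl. Math. 3 (1982), 43–49.

[8] O. Gascuel and M. Steel, Inferring ancestral sequences in taxon-rich phylogenies, Math. Biosci. 227 (2010), 125–135.

[9] I. Gronau, S. Moran, and S. Snir, Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges, Random Struct. Alg. 40 (2012), 350–384.

[10] M. D. Hendy and D. Penny, A framework for the quantitative study of evolutionary trees, Syst. Zool. 38 (1989), 297–309.

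[11] L. Herbst, H. Li, and M. Steel, Quantifying the accuracy of ancestral state prediction in a phylogenetic tree under maximum parsimony, J. Math. Biol. 78 (2019); arXiv:1805.00548.

[12] D. M. Hillis, Inferring complex phylogenies, Nature 383 (1996), 130–131.

[13] J. Kim, General inconsistency conditions for maximum parsimony: Effects of branch lengths and increasing numbers of taxa, Syst. Biol. 45 (1996), 363–374.

[14] E. Mossel, Phase transitions in phylogeny, Trans. Amer. Math. Soc. 356 (2004), 2379–2404.

[15] Y. Pauplin, Direct calculation of a tree length using a distance matrix, J. Mol. Evol. 51 (2000), 41–47.

[16] S. Roch and A. Sly, Phase transition in the sample complexity of likelihood-based phylogeny inference, Probab. Theory Related Fields 169 (2017), 3–62.

[17] C. Semple and M. Steel, Cyclic permutations and evolutionary trees, Adv. Appl. Math. 32 (2004), 669–680.

[18] M. Steel, Sufficient conditions for two tree reconstruction techniques to succeed on sufficiently long sequences, SIAM J. Discrete Math. 14 (2001), 36–48.

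[19] D. Štefankovič and E. Vigoda, Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species, SIAM J. Discrete Math. 25 (2011), 1194–1211.
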